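# The Dimension of Hard Targets in Perfect Selective Classification and Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear classifiers in $\mathbb R^d$, perfect selective classification and disagreement-based active learning are fast on some targets and slow on others. We determine how large the set of slow targets can be. Size is measured by Hausdorff dimension in the error metric, and the only assumption on the distribution is that hyperplanes have probability zero. The whole class then has dimension $d$. The targets whose rejection rate is at least $m^{\alpha-1-o(1)}$ for infinitely many sample sizes $m$ have dimension at most $\max\{d-3\alpha,\,d-1-\alpha\}$. If the slowdown is required at all sample sizes, the bound drops to $d-1-\alpha$. Even the targets whose rejection rate is merely $\omega(1/m)$ have dimension at most $d-1$. All three bounds are attained for every $d\ge2$. Finally, we show that this loss of a full dimension does not carry over to active learning: the targets on which the CAL algorithm is polynomially slow at all sample sizes can have dimension arbitrarily close to $d$.

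**Keywords:** selective classification, active learning, disagreement coefficient, hyperplane arrangements, Hausdorff dimension

## 1. Introduction and Related Work

A *perfect selective classifier* may abstain but may never err. In the realizable setting, the best such classifier abstains exactly where the hypotheses consistent with its training sample disagree (El-Yaniv and Wiener, 2010). The active learning algorithm CAL (Cohn et al., 1994) requests labels on the same region. El-Yaniv and Wiener (2012) turned this coincidence into a reduction. They used it to show that, under a finite mixture of Gaussians, every linear classifier is learned with polylogarithmically many labels. Their bounds were sharpened by Wiener et al. (2015).

No such *target-independent* guarantee holds for general distributions (Dasgupta, 2005), and much of the literature is therefore *target-dependent*. Balcan et al. (2010) obtained speedups by dropping the requirement that the learner verify its own success. Friedman (2009) bounded the disagreement coefficient of Hanneke (2007) for smooth problems. For linear classifiers the coefficient is $o(1/\varepsilon)$ under any density. It is bounded when the density and its support are bounded and the target passes through the support at a continuity point (Hanneke, 2014). Other work averages over targets (Cover, 1965; Jamieson and Nowak, 2011; Kumar et al., 2020; see also Bodini, 2026, who refutes the bound stated by Jamieson and Nowak).

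These results give conditions under which hard targets are absent or rare. We ask *how large the set of hard targets can be when the distribution is arbitrary*. We know of no earlier treatment of this question. The answer depends on whether a target has to be hard infinitely often or all the time.

In Section 3 we express rejection rates through the geometry of balls around the target, and in Section 4 we prove two upper bounds. Targets that are infinitely often slower than the ideal rate $1/m$ by a factor $m^\alpha$ have dimension at most $\max\{d-3\alpha,d-1-\alpha\}$. This is a short deduction from the bound of Agarwal and Aronov (1992) on many cells in an arrangement. Our main result concerns targets that are slow at all sample sizes. Any slowdown that tends to infinity, however gradually, costs a full dimension, and a slowdown by $m^\alpha$ costs $1+\alpha$. Thus the Szemerédi–Trotter type configurations behind the term $d-3\alpha$ cannot be sustained across all scales. In Section 5 we show that these bounds are attained. The term $d-3\alpha$ is attained by a *countable* mixture of Gaussians. In Section 6 we return to CAL and show that its persistently slow targets can be far more numerous than those of selective classification.

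Several ingredients are borrowed. The proof of the main result uses random sampling (Clarkson and Shor, 1989) and the ideas of shallow and hierarchical cuttings (Matoušek, 1992; Chazelle, 1993). It resembles dimension estimates for porous sets (Mattila, 1988). Our lattice example bends a grid of Elekes (2002) in the spirit of Edelsbrunner and Welzl (1986), and repeats it at many scales as in the Furstenberg set example of Wolff (1999). The contrast between our two regimes parallels that between well approximable and singular vectors in Diophantine approximation (Cheung, 2011).

## 2. Rejection Rates and Hard Targets

Throughout, $d\ge2$ is fixed, and $C,c$ denote positive constants that depend only on $d$ and may change between occurrences. The distribution $P$ on $\mathbb R^d$ is always *diffuse*, meaning that every affine hyperplane has probability zero. All densities are diffuse, and so are many singular distributions.

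### 2.1 The Error Metric

Write $\tilde x=(x,1)$. We identify the class $\mathcal H$ of linear classifiers with the unit sphere in $\mathbb R^{d+1}$, where $w$ labels $x$ positively iff $\langle w,\tilde x\rangle\ge0$. An instance $x$ corresponds to the great sphere $x^\perp=\{w:\langle w,\tilde x\rangle=0\}$.

For $G\subseteq\mathcal H$, let $DIS(G)$ be the set of instances on which two members of $G$ disagree, and let $\Delta G\triangleq P(DIS(G))$. The *error metric* is the pseudometric $\rho(w,w')\triangleq\Delta\{w,w'\}$, and $B(w,r)$ denotes its closed ball. A subscript $Q$ indicates that $P$ is replaced by $Q$.

Since $P$ is diffuse, $\rho$ is continuous. Along any half circle from $w$ to $-w$, the distance from $w$ is nondecreasing and runs from $0$ to $1$. In particular, balls are connected. The *disagreement ratio* of $h$ is
$$\vartheta_h(r)\triangleq\Delta B(h,r)/r\in[1,1/r],\qquad 0<r\le1 .$$
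Its supremum over $r>\varepsilon$ is the disagreement coefficient.

We write $\dim$ for Hausdorff dimension with respect to $\rho$. Appendix A shows that $\dim\mathcal H=d$. We will use the following standard *covering principle*. Suppose that $r_j$ decreases geometrically, $s\ge0$, and $G_j$ is covered by $O(r_j^{-s})$ balls of radius $r_j^{1-o(1)}$. Then the points lying in infinitely many $G_j$ form a set of dimension at most $s$.

### 2.2 Slow Targets

Let $VS_m$ be the set of hypotheses consistent with $m$ i.i.d. examples labeled by a target $h$. The *consistent selective strategy* (CSS) abstains on $DIS(VS_m)$. CAL requests the label of example $m+1$ iff it falls in this set.

**Definition 1 (Rates)** *The rejection rate $\mathrm{Rej}_h(m)$ is the smallest $t$ such that $\Pr\{\Delta VS_m\le t\}\ge8/9$. The expected number of labels requested by CAL among $m$ examples is $N_h(m)\triangleq\sum_{t=0}^{m-1}\mathbf E\,\Delta VS_t$.*

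**Definition 2 (Hard targets)** *Let $\overline\alpha(h)$ and $\underline\alpha(h)$ be the upper and lower limits of $\ln(m\,\mathrm{Rej}_h(m))/\ln m$ as $m\to\infty$. For $0<\alpha\le1$, the sets of intermittently slow, persistently slow and divergent targets are, respectively,*
$$\mathcal I_\alpha\triangleq\{h:\overline\alpha(h)\ge\alpha\},\qquad \mathcal D_\alpha\triangleq\{h:\underline\alpha(h)\ge\alpha\},\qquad \mathcal D\triangleq\{h:m\,\mathrm{Rej}_h(m)\to\infty\}.$$

Clearly, $\mathcal D_\alpha\subseteq\mathcal D\cap\mathcal I_\alpha$.

**Remark 3** *The Euclidean metric on parameters would be unsuitable for general $P$. If $P$ is uniform on two separated circles in the plane, an open set of lines passes between them, and all of these lines are slow. Up to orientation, however, they represent a single classifier.*

### 2.3 Tools from Discrete Geometry

Almost surely, the great spheres of a sample of size $n\ge d+1$ are in general position. They divide $\mathcal H$ into closed *cells*, which are simple spherical polytopes, and each vertex lies in $2^d$ cells.

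**Theorem 4 (Zone theorem, Edelsbrunner et al., 1993)** *In an arrangement of $n$ great spheres, the cells that meet a given great sphere have at most $Cn^{d-1}$ vertices in total.*

**Theorem 5 (Many cells, Clarkson et al., 1990, for $d=2$; Agarwal and Aronov, 1992, for $d\ge3$)** *Any $M$ distinct cells of such an arrangement have at most $C(M^{2/3}n^{d/3}+n^{d-1})$ facets in total.*

Both theorems are usually stated for hyperplanes in $\mathbb R^d$. The spherical versions follow by centrally projecting two generic opposite hemispheres. For Theorem 4, the cells cut by the equator become unbounded, and they are counted by the zones of the facets of a large simplex.

**Theorem 6 (Nets, Haussler and Welzl, 1987)** *Consider a family of sets of VC-dimension at most $D$, and let $0<\varepsilon\le1$. With probability at least $0.99$, an i.i.d. sample of size at least $C_D\,\varepsilon^{-1}\ln(2/\varepsilon)$ meets every member of probability at least $\varepsilon$.*

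## 3. From Rejection Rates to Disagreement Ratios

In this section we restate Definition 2 in terms of $\vartheta_h$. The disagreement coefficient itself will not do, because its supremum over radii forgets at which scales a target is hard.

Every $x\in DIS(B(h,r))$ is misclassified by some member of $B(h,r)$, and that member survives $m$ examples with probability at least $(1-r)^m$. Hence, as observed by Hanneke (2012),
$$m\,\mathbf E\,\Delta VS_{m-1}\ \ge\ m(1-1/m)^{m-1}\Delta B(h,1/m)\ \ge\ \vartheta_h(1/m)/e. \tag{1}$$

**Lemma 7** *For every target $h$, every $m\ge2$ and $0<r\le1$:*

*(a) $\mathrm{Rej}_h(m)\ge\frac17\Delta B(h,1/m)$;*

*(b) if $m\ge C\ln(2\vartheta_h(r))/r$, then $\mathrm{Rej}_h(m)\le\Delta B(h,r)$.*

**Proof** Part (a) is Corollary 38 of El-Yaniv and Wiener (2012), with confidence parameter $1/9$.

For (b), put $\vartheta=\vartheta_h(r)$ and $D=DIS(B(h,r))$, so that $P(D)=\vartheta r$. A hypothesis at distance exactly $r$ from $h$ has error $1/\vartheta$ under $P(\cdot\mid D)$. By a Chernoff bound and Theorem 6, with probability at least $8/9$ the examples falling in $D$ eliminate all such hypotheses. The version space contains the arc from $h$ to each of its members. It therefore contains no hypothesis at distance greater than $r$ either, and $VS_m\subseteq B(h,r)$. ■

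**Corollary 8** *The exponents $\overline\alpha(h)$ and $\underline\alpha(h)$ are the upper and lower limits of $\ln\vartheta_h(r)/\ln(1/r)$ as $r\to0$. Moreover, $h\in\mathcal D$ iff $\vartheta_h(r)\to\infty$.*

**Proof** Since $\vartheta_h(r)\le1/r$, Lemma 7 gives, for large $m$,
$$\tfrac17\,\vartheta_h(1/m)\ \le\ m\,\mathrm{Rej}_h(m)\ \le\ C\ln m\cdot\vartheta_h(C\ln m/m).$$
The function $r\vartheta_h(r)$ is monotone. The two limits can therefore be computed along any sequence $r_j\downarrow0$ for which $r_j/r_{j+1}$ is bounded, and the first claim follows.

The left inequality also shows that $\vartheta_h(r)\to\infty$ implies $h\in\mathcal D$. Conversely, suppose that $\vartheta_h(r)\le A$ for arbitrarily small $r$. Lemma 7(b) with $m=\lceil C\ln(2A)/r\rceil$ gives $m\,\mathrm{Rej}_h(m)\le A(C\ln(2A)+1)$ for arbitrarily large $m$. ■

## 4. Upper Bounds on the Dimension

In this section we first bound the number of targets that are slow at a single scale. We then show that slowness at consecutive scales is much more restrictive.

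### 4.1 Intermittently Slow Targets

**Lemma 9** *For all sufficiently large $m$ and all $A\ge6$, the set $\{h:\vartheta_h(1/m)\ge A\}$ is covered by at most $C(m^d/A^3+m^{d-1}/A)$ balls of radius $r=(2d+3)\ln m/m$.*

**Proof** Let $h_1,\dots,h_M$ be members of the set at pairwise distances greater than $r$, and assume for now that $M\le m^{d+1}$. Draw $m$ instances, and let $F_i\le m$ be the number of facets of the cell containing $h_i$.

If the label of an instance is not determined by the other $m-1$ labels, then by general position its great sphere supports a facet of this cell. So (1) gives $\mathbf EF_i\ge A/e$.

Two of the $h_i$ share a cell with probability at most $M^2e^{-rm}\le1/m$. When they do not, Theorem 5 applies. Hence
$$MA/e\ \le\ \mathbf E\sum_iF_i\ \le\ C(M^{2/3}m^{d/3}+m^{d-1})+M .$$
Since $A/e-1\ge A/6$, this yields $M\le C(m^d/A^3+m^{d-1}/A)$. For large $m$ the bound is smaller than $m^{d+1}$, so there is no separated set of size $m^{d+1}$ or more. A maximal separated set provides the centers of the cover. ■

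**Theorem 10** *For every diffuse $P$ and $0<\alpha\le1$,*
$$\dim\mathcal I_\alpha\le\max\{d-3\alpha,\ d-1-\alpha\}.$$

**Proof** Let $0<\beta<\alpha$. By Corollary 8, every $h\in\mathcal I_\alpha$ satisfies $\vartheta_h(2^{-j})\ge2^{\beta j}$ for infinitely many $j$. Lemma 9 and the covering principle give $\dim\mathcal I_\alpha\le\max\{d-3\beta,d-1-\beta\}$. Now let $\beta\uparrow\alpha$. ■

### 4.2 Persistently Slow Targets

A *simplex* is the intersection of $\mathcal H$ with the closed cone generated by $d+1$ linearly independent vectors. Let $\sigma$ be a simplex. Since $P$ is diffuse, the following conditions on $x$ are equivalent up to a null set: $x\in DIS(\sigma)$; $x^\perp$ meets $\sigma$; and $x^\perp$ strictly separates two vertices of $\sigma$. Also, the $\rho$-diameter of $\sigma$ is at most $\Delta\sigma$.

The idea is that a small ball around a slow target has too large a disagreement region to fit inside a simplex of the preceding scale. Slow targets therefore stay near the boundaries of such simplices, and these boundaries behave like $(d-1)$-dimensional sets under every diffuse distribution.

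**Lemma 11** *Let $y_1,\dots,y_d$ be drawn i.i.d. from a diffuse $Q$, and let $\pm v$ be the common points of $y_1^\perp,\dots,y_d^\perp$. For every great sphere $H$ and every $r>0$,*
$$\Pr\{\rho_Q(v,H)\le r\}\le Cr .$$

**Proof** We may assume that $r\le1/2$. Draw $n=\lfloor1/(2r)\rfloor$ further instances. Given $v$ with $\rho_Q(v,H)\le r$, choose $u\in H$ with $\rho_Q(v,u)\le r$. With probability at least $1-nr\ge1/2$, the hypotheses $u$ and $v$ agree on all the further instances.

In that case they lie in a common cell of the arrangement of all $n+d$ spheres. This cell has the signs of $u$ on $y_1,\dots,y_d$ and the signs of $v$ on the rest. Thus $v$ is a vertex of a cell that meets $H$. By exchangeability and Theorem 4, the latter event has probability at most $C(n+d)^{d-1}/\binom{n+d}{d}\le Cr$. ■

**Lemma 12 (Covering a boundary layer)** *Let $r>0$ and $q\ge1$, and let $\sigma$ be a simplex with $\Delta\sigma\le qr$. The set*
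$$Z=\{w\in\sigma:\rho(w,\partial\sigma)\le2r\}$$
*is covered by at most $\Gamma(q)\triangleq Cq^{d-1}\ln^d(2q)$ simplices $\tau$ with $\Delta\tau\le r$.*

**Proof** If $\Delta\sigma\le r$, use $\sigma$ itself. Otherwise, decrease $q$ so that $\Delta\sigma=qr$, and let $Q=P(\cdot\mid DIS(\sigma))$. Then $Q$ is diffuse, and
$$\Delta G=qr\,\Delta_QG\qquad\text{for }G\subseteq\sigma. \tag{2}$$

Draw $t=\lceil Cq\ln(2q)\rceil\ge d+1$ instances from $Q$. Consider the sets $\{x:x^\perp\text{ strictly separates two points of }G\}$ with $|G|\le d+1$. They are Boolean combinations of boundedly many halfspaces, so their VC-dimension is bounded in terms of $d$. By Theorem 6, with probability at least $0.99$:

(i) every cell has $\rho_Q$-diameter at most $1/q$, and every simplex $\tau$ contained in a cell has $\Delta_Q\tau\le1/q$.

Call a vertex of the arrangement *outer* if it is within $\rho_Q$-distance $3/q$ of one of the $d+1$ great spheres bounding $\sigma$. By Lemma 11 and Markov's inequality, with probability at least $1/2$:

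(ii) there are at most $Ct^d/q$ outer vertices.

Fix a sample that satisfies both statements. By (2) and (i), all vertices of a cell that meets $Z$ are outer. Subdivide these cells barycentrically. A simple polytope yields $d!$ simplices per vertex, and each vertex lies in $2^d$ cells. We thus obtain at most $Ct^d/q$ simplices.

Intersect these simplices with $\sigma$ and keep the full-dimensional intersections. They still cover $Z$, because $\sigma$ is the closure of its interior. Each intersection has at most $2d+2$ facets and can be triangulated into at most $C$ simplices. By (i) and (2), each resulting simplex $\tau$ has $\Delta\tau\le r$. ■

**Lemma 13** *Fix $q\ge2$ and $0<r_0\le1$, put $r_j=r_0q^{-j}$, and let*
$$T(q,r_0)\triangleq\{h:\vartheta_h(r)>q\text{ for all }r\le r_0\}.$$
*There is a finite $n_0$ such that, for all $j\ge0$ and $A\ge1$, the set $\{h\in T(q,r_0):\vartheta_h(r_j)\ge A\}$ is covered by at most $n_0\Gamma(q)^j/A$ balls of radius $3r_j$.*

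**Proof** Write $T=T(q,r_0)$ and $U_j=\bigcup_{h\in T}B(h,r_j)$. We first show by induction that $U_j$ is covered by a family $\mathcal F_j$ of at most $n_0\Gamma(q)^j$ simplices $\tau$ with $\Delta\tau\le r_j$.

For $\mathcal F_0$, triangulate the whole arrangement of a sufficiently large sample from $P$, using Theorem 6 as in (i) above. Let $n_0=|\mathcal F_0|$.

Now let $j\ge1$ and $w\in U_j$, say $w\in B(h,r_j)$ with $h\in T$. Since $U_j\subseteq U_{j-1}$, the point $w$ lies in some $\sigma\in\mathcal F_{j-1}$. We have
$$\Delta B(w,2r_j)\ \ge\ \Delta B(h,r_j)\ >\ qr_j\ \ge\ \Delta\sigma .$$
Hence $B(w,2r_j)$ contains a point outside $\sigma$. A shortest arc from $w$ to that point crosses $\partial\sigma$, so $\rho(w,\partial\sigma)\le2r_j$. Applying Lemma 12 with $r=r_j$ to every member of $\mathcal F_{j-1}$ produces $\mathcal F_j$.

Next, let $h\in T$ satisfy $\vartheta_h(r_j)\ge A$. The ball $B(h,r_j)$ is connected and lies in $U_j$. If $x\in DIS(B(h,r_j))$, then $x^\perp$ passes through a point of the ball, and hence meets a simplex of $\mathcal F_j$ that meets the ball. Each simplex accounts for instances of total probability at most $r_j$. The ball therefore meets at least $A$ simplices.

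A simplex of $\mathcal F_j$ has diameter at most $r_j$, so it cannot meet the balls of two targets that are more than $3r_j$ apart. Consequently, any set of such targets at pairwise distances greater than $3r_j$ has at most $|\mathcal F_j|/A$ elements. A maximal such set provides the centers of the cover. ■

**Theorem 14 (Main upper bound)** *For every diffuse $P$ and $0<\alpha\le1$,*
$$\dim\mathcal D\le d-1\qquad\text{and}\qquad\dim\mathcal D_\alpha\le\dim(\mathcal D\cap\mathcal I_\alpha)\le d-1-\alpha .$$

**Proof** Let $q$ be large, and put
$$s_q=\frac{\ln\Gamma(q)}{\ln q}=d-1+O\!\left(\frac{\ln\ln q}{\ln q}\right).$$
Lemma 13 with $A=1$ gives $\dim T(q,r_0)\le s_q$.

Let $0<\beta<\alpha$. Every $h\in\mathcal I_\alpha$ satisfies $\vartheta_h(r_j)\ge r_j^{-\beta}$ for infinitely many $j$. Lemma 13 with $A=r_j^{-\beta}$ and the covering principle give $\dim(T(q,r_0)\cap\mathcal I_\alpha)\le s_q-\beta$.

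By Corollary 8, $\mathcal D\subseteq\bigcup_{i\ge1}T(q,1/i)$ for every $q$. The dimension of a countable union is the supremum of the dimensions. Letting $q\to\infty$ and $\beta\uparrow\alpha$ completes the proof. ■

In particular, every target outside a set of dimension at most $d-1$ attains the ideal rejection rate $O(1/m)$ along some sequence of sample sizes.

## 5. Matching Lower Bounds

In this section we show that Theorems 10 and 14 cannot be improved. In both constructions, half of the mass is a standard Gaussian, whose role is to keep distinct targets apart.

Write instances as $x=(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. For $\xi=(a,b,g)$ in the same space, let $f_\xi(t,z)=at+b+\langle g,z\rangle$. The classifier $h_\xi$ labels $x$ by the sign of its *residual* $y-f_\xi(t,z)$. If $Q$ has density $\varphi$, integrating over the region between two graphs gives
$$\rho_Q(h_\xi,h_{\xi'})\le|\xi-\xi'|\sup_{\zeta\in[\xi,\xi']}I_\varphi(\zeta),\qquad I_\varphi(\zeta)\triangleq\int|(t,1,z)|\,\varphi(t,f_\zeta(t,z),z)\,dt\,dz. \tag{3}$$

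**Lemma 15** *On any compact set of nonconstant classifiers, the error metric of $N(0,I)$ is bi-Lipschitz equivalent to the Euclidean metric.*

**Proof** By rotation invariance and compactness, it suffices to consider $h_\xi$ with $\xi$ in a bounded set. The upper bound follows from (3). The Gaussian density is bounded below on compact sets, so the distance is at least a constant times $\int_{[0,1]^{d-1}}|f_\xi-f_{\xi'}|$. This integral is a norm of $\xi-\xi'$. ■

### 5.1 Cantor Measures on the Moment Curve

**Theorem 16** *There is a diffuse $P$ for which $\dim\mathcal D=d-1$ and $\dim\mathcal D_\alpha=d-1-\alpha$ for all $0<\alpha\le1$.*

**Proof** For each rational $\beta\in(0,1)$, let $F_\beta\subset[0,1]$ be the symmetric two-piece Cantor set of dimension $1-\beta$ with endpoints $0$ and $1$. Its natural measure gives mass $\Omega(r^{1-\beta})$ to $[s-r,s+r]$ for every $s\in F_\beta$. Let $\nu$ be a mixture of these measures with positive weights.

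Let $P$ be the equal mixture of $N(0,I)$ and the image of $\nu$ under $\gamma(t)=(t,t^2,\dots,t^d)$. A hyperplane meets this curve in at most $d$ points and $\nu$ has no atoms, so $P$ is diffuse.

For $s\in[0,1]$ and $g\in[0,1]^{d-2}$, let $w(s,g)$ be the classifier whose affine function takes at $\gamma(t)$ the value
$$(t-s)^2p_g(t),\qquad p_g(t)=1+g_1t+\dots+g_{d-2}t^{d-2},$$
up to normalization. The map $(s,g)\mapsto w(s,g)$ is injective, because $s$ is the only root in $[0,1]$. It is also an immersion. Indeed, suppose that a tangent vector $(\dot s,\dot g)$ only rescales the polynomial:
$$-2\dot s\,(t-s)p_g+(t-s)^2\dot p_g=\lambda(t-s)^2p_g .$$
Dividing by $t-s$ and setting $t=s$ gives $\dot s=0$. Then $\dot p_g=\lambda p_g$, and setting $t=0$ gives $\lambda=0$ and $\dot g=0$.

All these classifiers agree on the curve. By Lemma 15, the map is therefore bi-Lipschitz into $(\mathcal H,\rho)$.

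If $s'\in[0,1]$ and $|s-s'|\le r$, then $w(s',g)$ is within distance $O(r)$ of $w(s,g)$. Its boundary passes through $\gamma(s')$, so an arbitrarily small perturbation flips the label of that point. Hence
$$\Delta B(w(s,g),Cr)\ge\tfrac12\,\nu[s-r,s+r].$$
By Corollary 8, $w(s,g)\in\mathcal D_\beta$ whenever $s\in F_\beta$. These targets form a set of dimension $\dim(F_\beta\times[0,1]^{d-2})=d-1-\beta$.

Letting $\beta\downarrow\alpha$ or $\beta\downarrow0$ gives the required lower bounds for $\alpha<1$ and for $\mathcal D$. The point $s=0$ lies in every $F_\beta$, so the targets $w(0,g)$ show that $\dim\mathcal D_1\ge d-2$. Theorem 14 gives the reverse inequalities. ■

### 5.2 Countable Mixtures of Gaussians

Let $K_k\ge20$ and $L_k\ge1$ be integers for $k\ge1$, and put
$$M_k=K_kL_k,\qquad n_k=K_kM_k,\qquad\varepsilon_k=1/n_k,\qquad\eta_k=\varepsilon_k/K_k^2 .$$
Assume that $M_{k+1}\ge n_k$, so that in particular $\varepsilon_{k+1}\le\varepsilon_k/20$. Define
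$$A_k=\bigcup_{i=0}^{L_k-1}\Big[\frac i{L_k},\frac i{L_k}+\varepsilon_k\Big],\qquad B_k=\bigcup_{j=1}^{M_k}\Big[\frac j{M_k}-3\varepsilon_k,\frac j{M_k}-2\varepsilon_k\Big],$$
and let $E=\big(\bigcap_kA_k\big)\times\big(\bigcap_kB_k\big)\times[0,1]^{d-2}$.

**Lemma 17** *There is a countable mixture $P$ of isotropic Gaussians, giving weight $1/2$ to $N(0,I)$, such that for all $\xi\in E$ and $k\ge1$,*
$$\Delta B(h_\xi,C\varepsilon_k)\ge2^{-k-3}K_k\varepsilon_k .$$

**Proof** Stage $k$ of the construction has $2n_k$ *centers*, which form a slightly bent grid:
$$p_{ij}=\big(i/K_k,\ j/M_k+\eta_ki^2,\ 0\big),\qquad1\le i\le K_k,\quad1\le j\le2M_k .$$
Let $P_k$ be the uniform mixture of isotropic Gaussians at these centers. We choose their variance so small that the following holds. Whenever $\zeta\in[-1,2]^d$ and a center has residual of absolute value at least $\eta_k/2$ under $\zeta$:

(i) a draw from its Gaussian gets a different label than the center with probability at most $\varepsilon_k$;

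(ii) the density $\varphi$ of its Gaussian satisfies $I_\varphi(\zeta)\le1$.

Both quantities tend to zero with the variance, uniformly in $\zeta$, so this choice is possible. Set $P=\frac12N(0,I)+\sum_k2^{-k-1}P_k$.

Fix $\xi=(a,b,g)\in E$ and a stage $k$, and drop the subscript $k$. Let $a_0\in\mathbb Z/L$ and $b_0\in\mathbb Z/M$ be the grid values of the intervals containing $a$ and $b$. Then $j(i)\triangleq M(a_0i/K+b_0)$ is an integer in $[1,2M]$. For $t\in[0,1]$, the line $at+b$ lies below $a_0t+b_0$ by an amount in $[\varepsilon,3\varepsilon]$. So the residual of $p_{ij}$ under $\xi$ is at least $\varepsilon$ if $j\ge j(i)$, and at most $-1/M+4\varepsilon\le-\varepsilon$ otherwise. The same conclusion holds at every stage, with that stage's parameters.

For $1\le l\le K$, define
$$\xi_l=(a_0+2\eta lK,\ \ b_0-\eta l^2+\eta/2,\ \ g).$$
The residual of $p_{ij}$ under $\xi_l$ equals
$$\frac{j-j(i)}M+\eta\Big((i-l)^2-\frac12\Big).$$
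Its absolute value is at least $\eta/2$. Its sign is the same as under $\xi$, except at the single center $p_{l,j(l)}$. Furthermore, $|\xi-\xi_l|\le4\varepsilon$, and passing from $\xi$ to $\xi_l$ changes the residual of any center of any stage by at most $5\varepsilon$.

We now bound the disagreement between $h_\xi$ and $h_{\xi_l}$ under each part of the mixture.

- Under $N(0,I)$ it is at most $C\varepsilon$, by (3).
- Under $P_k$ it is at most $1/(2n)+2\varepsilon$, by (i).
- Let $k'<k$. Along the segment $[\xi,\xi_l]$, all residuals of stage $k'$ have absolute value at least $\varepsilon_{k'}-5\varepsilon\ge\eta_{k'}/2$. By (ii) and (3), the disagreement under $P_{k'}$ is at most $4\varepsilon$.
- Let $k'>k$. In each column, at most $12\varepsilon M_{k'}+1$ of the $2M_{k'}$ centers have residual in $[-6\varepsilon,6\varepsilon]$ under $\xi$. Since $M_{k'}\ge n$, this is a fraction of at most $7\varepsilon$. The remaining components contribute at most $2\varepsilon_{k'}$, by (i).

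Thus every $h_{\xi_l}$ lies in $B(h_\xi,C\varepsilon)$. By (i), the disagreement region of this ball has probability at least $1-2\varepsilon\ge1/2$ under each of the $K$ Gaussians centered at the points $p_{l,j(l)}$. Each of them has weight $2^{-k-1}/(2n)$ in $P$, which gives the claim. ■

**Theorem 18** *For every $0<\alpha\le1$ there is a diffuse $P$ with*
$$\dim\mathcal I_\alpha=\max\{d-3\alpha,\ d-1-\alpha\}.$$
*For $\alpha<1/2$ it can be taken to be a countable mixture of Gaussians.*

**Proof** For $\alpha\ge1/2$ use Theorems 10 and 16. For the remaining range we estimate the dimension of $E$, in a form that will also be used in Section 6.

Let $0<\beta<1/2$. Let $u_k$ be a sequence with $\inf_k u_{k+1}/u_k>1/(1-2\beta)$, with $u_1$ sufficiently large, and with $(u_1+\dots+u_k)/u_k\to\kappa$. Take
$$K_k=\lceil e^{\beta u_k}\rceil,\qquad L_k=\lceil e^{(1-2\beta)u_k}\rceil .$$
Then $\ln n_k=u_k+O(1)$, and the assumptions of Lemma 17 hold.

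We use two standard facts about Euclidean sets (Falconer, 2003, Example 4.6 and Product formula 7.2). First, suppose that each interval at level $k-1$ of a Cantor construction contains at least $m_k\ge2$ intervals of level $k$, separated by gaps of at least $\delta_k\downarrow0$. Then the limit set has dimension at least
$$\liminf_k\frac{\ln(m_1\cdots m_{k-1})}{-\ln(m_k\delta_k)} .$$
Second, the dimension of a product is at least the sum of the dimensions.

Each of $A_k$ and $B_k$ consists of $\ell_k=\Theta(e^{\lambda u_k})$ equally spaced intervals of length $\varepsilon_k$, where $\lambda=1-2\beta$ and $\lambda=1-\beta$, respectively. For $k\ge2$ we may take $m_k=\lfloor\varepsilon_{k-1}\ell_k\rfloor-1$ and $\delta_k=1/(2\ell_k)$. Then
$$\ln m_k=\lambda u_k-u_{k-1}+O(1),\qquad-\ln(m_k\delta_k)=u_{k-1}+O(1),$$
and the first fact gives dimension at least $1-(1-\lambda)\kappa$. The second fact and Lemma 15 now yield
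$$\dim\{h_\xi:\xi\in E\}\ \ge\ (1-2\beta\kappa)+(1-\beta\kappa)+(d-2)\ =\ d-3\beta\kappa. \tag{4}$$

Choose $\beta=\alpha$ and $u_k=(k+k_0)!$ with $k_0$ large, so that $\kappa=1$. For $\xi\in E$, Lemma 17 gives $\vartheta_{h_\xi}(C\varepsilon_k)\ge\varepsilon_k^{-\alpha+o(1)}$, and hence $h_\xi\in\mathcal I_\alpha$. The result follows from (4) and Theorem 10. ■

## 6. Relation to the Label Complexity of CAL

In this section we compare the hard targets of the two learning models. Their intermittently slow targets coincide.

**Corollary 19** *For every $h$, $\limsup_m\ln N_h(m)/\ln m=\overline\alpha(h)$. Hence, for $0<\alpha\le1$, the largest possible dimension of the set of targets on which CAL requests at least $m^{\alpha-o(1)}$ labels in expectation, for infinitely many $m$, is exactly $\max\{d-3\alpha,d-1-\alpha\}$.*

**Proof** The terms $\mathbf E\,\Delta VS_t$ are nonincreasing, so (1) gives
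$$N_h(m)\ge\vartheta_h(1/m)/e. \tag{5}$$
In the other direction, the standard bound for consistent learners gives $VS_t\subseteq B(h,C\ln t/t)$ with probability at least $1-1/t$, for $t\ge2$. If $\overline\alpha(h)<\beta\le1$, then $\mathbf E\,\Delta VS_t=O(t^{\beta-1}\ln t)$ by Corollary 8. Summing gives $N_h(m)=O(m^\beta\ln m)$. Theorems 10 and 18 complete the proof. ■

The persistently slow targets of the two models differ. Define
$$\mathcal L_\alpha\triangleq\Big\{h:\liminf_m\frac{\ln N_h(m)}{\ln m}\ge\alpha\Big\}.$$
By (5) and Corollary 19, $\mathcal D_\alpha\subseteq\mathcal L_\alpha\subseteq\mathcal I_\alpha$. For $\alpha\ge1/2$, the largest possible dimension of $\mathcal L_\alpha$ is therefore $d-1-\alpha$. For small $\alpha$ it is much larger.

**Theorem 20** *For every $0<\alpha<1/8$ there is a countable mixture of Gaussians with $\dim\mathcal L_\alpha\ge d-12\alpha$.*

**Proof** In the proof of Theorem 18, choose $\beta=2\alpha$ and $u_k=2^{k+k_0}$ with $k_0$ large. This is allowed because $2>1/(1-4\alpha)$. Now $\kappa=2$, so (4) gives dimension at least $d-12\alpha$.

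Let $\xi\in E$ and $n_k\le m<n_{k+1}$, with $k$ large. Lemma 17 and (5), applied at sample size $\lfloor n_k/C\rfloor$, give $N_{h_\xi}(m)\ge c\,2^{-k}K_k$. Thus $\ln N_{h_\xi}(m)\ge2\alpha u_k-O(k)$, while $\ln m\le2u_k+O(1)$. Hence $h_\xi\in\mathcal L_\alpha$. ■

For $\alpha<1/12$ this dimension exceeds $d-1$. By Theorem 14, all targets in $\mathcal L_\alpha$ outside a subset of smaller dimension then have rejection rate $O(1/m)$ along a subsequence. CAL is nevertheless polynomially slow on them at every large sample size, because it accumulates the cost of all earlier scales.

## 7. Concluding Remarks

Under a finite mixture of Gaussians no linear classifier is polynomially slow (El-Yaniv and Wiener, 2012). Over all diffuse distributions, the largest possible dimensions of the intermittently slow, persistently slow and divergent targets are exactly $\max\{d-3\alpha,d-1-\alpha\}$, $d-1-\alpha$ and $d-1$. The upper bounds also apply to polynomial threshold functions under any density, with $d$ equal to the number of nonconstant monomials, since the lifted distribution is diffuse.

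The slowness studied here is not particular to CAL. Any procedure that labels a given sample with certainty must query every facet of the target's cell, and by (1) the expected number of facets is at least $\vartheta_h(1/m)/e$. It does depend on the sample being given. With unlimited unlabeled data and a diffuse distribution of full support, other active learners are fast on every target (Sharma, 2026).

We have not determined the largest dimension of $\mathcal L_\alpha$ for $\alpha<1/2$. Our results place it between $\max\{d-12\alpha,d-1-\alpha\}$ and $d-3\alpha$. We have also not treated distributions that give positive probability to a hyperplane.

## Appendix A. The Dimension of the Whole Class

**Lemma 21** *For every diffuse $P$, $\dim\mathcal H=d$.*

**Proof** By Theorem 6, some sample of size $t$ divides $\mathcal H$ into $O(t^d)$ cells of diameter $O(\ln t/t)$. Hence $\dim\mathcal H\le d$.

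For the converse, let $\pi$ be the law of the vertex $v$ in Lemma 11, with $Q=P$ and a uniformly random sign. If $x\in DIS(B(w,r))$, then $\rho(w,x^\perp)\le r$. Lemma 11 and Fubini's theorem therefore give $\int\Delta B(w,r)\,d\pi(w)\le Cr$. By Markov's inequality and the Borel–Cantelli lemma along dyadic radii, $\pi$-almost every $w$ satisfies $\Delta B(w,r)=O(r\ln^2(1/r))$.

If $v\in B(w,r)$, then small perturbations of $v$ show that all of $y_1,\dots,y_d$ lie in $DIS(B(w,2r))$. Thus, for $\pi$-almost every $w$,
$$\pi(B(w,r))\le\big(\Delta B(w,2r)\big)^d\le r^{d-o(1)} .$$
The mass distribution principle gives $\dim\mathcal H\ge d$. ■

## References

P. K. Agarwal and B. Aronov. Counting facets and incidences. *Discrete & Computational Geometry*, 7:359–369, 1992.

M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

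O. Bodini. The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the $O(d\log n)$ bound. arXiv:2612.05600, 2026.

B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete & Computational Geometry*, 9:145–158, 1993.

Y. Cheung. Hausdorff dimension of the set of singular pairs. *Annals of Mathematics*, 173:127–167, 2011.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

K. L. Clarkson, H. Edelsbrunner, L. J. Guibas, M. Sharir, and E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete & Computational Geometry*, 5:99–160, 1990.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

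S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

H. Edelsbrunner and E. Welzl. On the maximal number of edges of many faces in an arrangement. *Journal of Combinatorial Theory, Series A*, 41:159–166, 1986.

H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429, 1993.

G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, 2002.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *Journal of Machine Learning Research*, 13:255–279, 2012.

K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, second edition, 2003.

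E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13:1469–1587, 2012.

S. Hanneke. Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning*, 7:131–309, 2014.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. In *NIPS*, 2011.

A. Kumar, A. Singla, Y. Yue, and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, 2:169–186, 1992.

P. Mattila. Distribution of sets and measures along planes. *Journal of the London Mathematical Society*, 38:125–132, 1988.

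D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.

Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 16:713–745, 2015.

T. Wolff. Recent work connected with the Kakeya problem. In *Prospects in Mathematics*, pages 129–162. American Mathematical Society, 1999.
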